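# How Many Copies Is a Lock Worth? Freshness with Many Readers and Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramani, Chen and Yates compared a Readers-Writer Lock (RWL) with Read-Copy-Update (RCU) by the age of updates forwarded to a mobile terminal, using one reader and unlimited memory. We ask which is fresher when $n$ readers share $k$ copies of the forwarding entry. Arrivals and moves are Poisson at fixed rates, and write times are exponential. Reads cannot be aborted, and their durations are i.i.d., unknown in advance, and subject to a moment condition. Let $M(m)$ be the expected longest of $m$ reads. Up to constants independent of $n$ and $k$, the least average age over all protocols is $1+M(n)/k$. Over lock-less protocols, whose reads begin at once on the latest published version, it is the solution of $a=1+M(na)/k$. The two agree within a constant for exponential and lognormal reads, but separate polynomially for Pareto reads of index $\alpha>2$. In that case an RWL with one copy has age of order $n^{1/\alpha}$, while the best lock-less protocol with any fixed number of copies has age of order $n^{1/(\alpha-1)}$. Order $n^{1/\alpha^2}$ copies are necessary and sufficient to match the lock.

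## I. Introduction

A status update often has to consult shared memory on the way to its monitor. A packet bound for a mobile terminal, for instance, is addressed by reading a Forwarding Information Base (FIB) that is rewritten whenever the terminal moves. The synchronization of these reads and writes therefore affects the *Age of Information* (AoI) at the terminal, the time elapsed since its freshest received update was generated [4].

Ramani, Chen and Yates [1] analyzed this effect for RWL and RCU. In their model each primitive is fresher in some regime, and RCU gains from its faster reads. Their testbed experiments generally favored RCU [2].

The model of [1] has a single reader, and it lets RCU create as many copies as it likes. Yet both primitives are designed for many concurrent readers, and RCU avoids blocking them only by spending memory. It is natural to ask how many copies a lock-less protocol needs in order to be as fresh as a lock that uses one.

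The answer is governed by the misaddressed reads identified in [1]. Once the terminal has moved, every further read of the old address is useless. A lock stops admitting these reads, whereas a lock-less protocol must admit them. Each one may turn out to be slow, and a slow read keeps a copy from being reused. This delays a later write, and the delay admits still more useless reads. In this work we determine the cost of this feedback, up to constant factors, for the best possible lock-less protocol.

## II. System Model

### A. Update Forwarding with Many Readers

A terminal moves at the points of a rate $\hat\lambda$ Poisson process, always to a new address. We call the period between two moves a *sojourn*. A writer learns each new address immediately.

There are $n$ flows of app updates, each a rate $\lambda$ Poisson process with its own reader. A reader performs one FIB read at a time and does not cache addresses. When a read ends, the reader forwards the freshest update it holds. The update is delivered if the address read is the terminal's present address, and is lost otherwise.

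Memory holds $k$ copies of the FIB entry. A read *pins* one copy for its whole duration and cannot be aborted. Only an unpinned copy can be written, and a copy cannot be read while it is being written. Writes take exponential $(\hat\mu)$ times and may be preempted or abandoned. A completed write creates a *version*.

A *protocol* is any causal, possibly randomized, rule that decides when reads and writes begin, which copies they use, and which app updates are dropped. At time $0$ all readers are idle, all ages are zero, and one copy holds the present address. With $\Delta_i(s)$ the age of flow $i$ at the terminal, the average age is
$$\Delta=\limsup_{t\to\infty}\frac1{nt}\sum_{i=1}^n\int_0^t E[\Delta_i(s)]\,ds .$$
The age of a flow is at least the time since its last arrival, so every protocol satisfies
$$\Delta\ge 1/\lambda. \tag{1}$$

### B. Model Assumptions

Moves, arrivals, write times and read times are independent. A read time $R$ has CDF $F$ and tail $\bar F=1-F$, and we choose the time unit so that $E[R]=1$. Number the reads in the order they begin. A protocol cannot foresee their durations: $R_l$ is independent of $R_1,\dots,R_{l-1}$ together with the history up to the start of read $l$. We attach an independent *mark* with CDF $F$ to each app arrival, and use it as the read time if that arrival starts a read at once.

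For real $m\ge1$, define
$$M(m)=\int_0^\infty (1-F(x)^m)\,dx,\qquad M_2(m)=\int_0^\infty 2x\,(1-F(x)^m)\,dx .$$
For integer $m$, these are the first two moments of the longest of $m$ reads. We assume throughout that, for some $\kappa$,
$$M_2(m)\le\kappa M(m)^2\qquad\text{for all } m\ge1. \tag{2}$$
Moment comparisons of this kind are studied in [13]. Section V verifies (2) for exponential and lognormal laws, and for Pareto laws of index $\alpha>2$.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on $\lambda,\hat\lambda,\hat\mu$ and $F$. We write $f\asymp g$ if the bound holds in both directions. These constants never depend on $n$ or $k$.

Let $c,m\ge1$. From $1-z^c\le c(1-z)$, from $M^2\le M_2$, and from (2), we have
$$M(cm)\le cM(m),\quad M_2(cm)\le cM_2(m),\quad M(cm)\le\sqrt{\kappa c}\,M(m). \tag{3}$$
Hence $(1+M(nb)/k)/b$ decreases strictly to $0$ as $b$ grows from $1$. There is thus a unique solution $a=a(n,k)>1$ of
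$$a=1+M(na)/k. \tag{4}$$
We will repeatedly use the following implication:
$$b\ge1\ \text{ and }\ M(nb)\lesssim kb\quad\Longrightarrow\quad a(n,k)\lesssim b. \tag{5}$$
Indeed, (3) then gives $1+M(nBb)/k\le(1+C\sqrt B)\,b\le Bb$ for a large constant $B$.

### C. Paper Outline and Contributions

Section III defines the protocol classes. Section IV finds the order of the optimal age with and without locks (Theorem 1). It then proves stronger lower bounds for RCU with grace periods (Theorem 2), and shows that the ordinary RWL is order-optimal for one copy (Theorem 3). Corollary 1 concludes that a lock is worth order $M(nM(n))/M(n)$ copies. Section V evaluates these results for specific read time distributions.

## III. Overview of Synchronization Primitives

### A. Lock-less Protocols and RCU

In a *lock-less* protocol, each version is *published* at most once. The last version published is *current*, and its copy cannot be written. A read begins exactly when an app update finds its reader idle, and it uses the current version. The writer's policy is otherwise arbitrary. In particular, it may reuse a non-current copy as soon as the copy is unpinned, as reference counts or hazard pointers [6] allow. We take $k\ge2$ for this class.

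A *grace-period* protocol is a lock-less protocol that obeys the reclamation rule of RCU [5]. When a version is replaced, its copy is *retired*. The copy is released for writing only after all reads in progress at that moment have ended, whichever copies they use.

*Eager RCU* is the grace-period protocol that writes whenever the current version is outdated and a copy is available. It preempts its write when the terminal moves, and publishes on completion.

### B. Readers-Writer Lock (RWL)

The write-preferring RWL [7] uses one copy. A move closes the lock to new reads. The writer waits for the reads in progress and then writes the latest address, preempting its write at further moves. When the write ends, the lock reopens and every reader holding an app update begins a read. While the lock is open, each arrival at an idle reader starts a read.

For $n=1$ and exponential reads, RWL and eager RCU with unlimited copies are the two preemptive models of [1].

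### C. RCU and RWL Background

The closest work is [3], which computes the mean number of live RCU copies under Poisson requests and exponential reads. Memory is not capped there and the write policy is fixed, although throttling reads or writes is suggested as a way to save memory.

Wait-free registers use a number of buffers linear in $n$ to tolerate arbitrary read times [8]. Fewer suffice when worst-case timing bounds are known [9]. It is also known that one stalled reader can hold up all grace-period reclamation [10]. Tomsic, Bravo and Shapiro [11] proved a qualitative trade-off among delay, freshness and consistency for transactional reads of several objects. Their obstruction comes from consistency across objects, while ours arises for a single entry. The expected maximum of $n$ delays appears as an age scale in multicast updating [12].

To our knowledge, neither the fixed point (4) nor a polynomial age separation between locking and lock-less protocols has appeared before.

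## IV. AoI Evaluation of App Updates

### A. Overview of Results

Let $\Delta^*(n,k)$ be the infimum of $\Delta$ over all protocols, and let $\Delta^*_{\rm LL}(n,k)$ be the infimum over lock-less protocols. All statements assume (2).

**Theorem 1.**

(a) For $n\ge1$ and $k\ge1$, $\ \Delta^*(n,k)\asymp 1+M(n)/k$.

(b) For $n\ge1$ and $k\ge2$, $\ \Delta^*_{\rm LL}(n,k)\asymp a(n,k)$.

**Theorem 2.**

(a) Every grace-period protocol has $\Delta\gtrsim 1+a(n,1)/k$.

(b) Suppose $\bar F(x)\asymp x^{-\alpha}$ for $x\ge1$, with $\alpha>2$. Then eager RCU has $\Delta\gtrsim n^{1/(\alpha-1)}$ whenever $2\le k\le n^{1/(\alpha-1)}$.

**Theorem 3.** The RWL has average age $\Delta_{\rm RWL}(n)\asymp M(n)$.

**Corollary 1.** Let $k_0(n)=M(nM(n))/M(n)$.

(a) For a sequence $k=k(n)\ge2$, we have $\Delta^*_{\rm LL}(n,k)=O(\Delta_{\rm RWL}(n))$ if and only if $k=\Omega(k_0(n))$.

(b) The ratio $\Delta^*_{\rm LL}(n,k)/\Delta^*(n,k)$ is bounded over all $n\ge1$ and $k\ge2$ if and only if $k_0$ is bounded.

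*Proof.* (a) If $k=\Omega(k_0)$, apply (5) with $b=M(n)$. Conversely, suppose $a(n,k)\le CM(n)$ with $C\ge1$. The monotonicity that defines (4) gives $M(nM(n))\le M(nCM(n))\le kCM(n)$.

(b) The number $b=1+M(n)/k$ is at most $2M(n)$, so $M(nb)\le2k_0M(n)\le 2k_0kb$. If $k_0$ is bounded, (5) applies. For the converse, take $k=2$ in (a). ∎

### B. Lower Bound Framework

A protocol chooses adaptively how many reads to admit to a version. The first lemma shows that it cannot use this freedom to avoid slow reads. The argument combines Wald's identity with Little's law.

**Lemma 1.** Suppose some reads are declared *counted*, and are assigned to groups, at the moment they begin. Suppose each group receives at most $m$ counted reads, where $m\ge1$.

(a) Let $N$ be the number of counted reads, with $E[N]<\infty$, and let $H_g$ be the longest counted read in group $g$. For $0<y\le\infty$,
$$E\sum_g\min(H_g,y)\ \ge\ \frac{E[N]}{2m}\int_0^y(1-F(x)^m)\,dx .$$

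(b) Let $N(t)$ be the number of counted reads begun by time $t$, and let $\theta=\liminf_t E[N(t)]/t$. If $E[N(t)]$ is finite and the counted reads in progress always belong to at most $K$ groups, then $\theta M(m)\le 2mK$.

*Proof.* Fix $x$ and put $q=\bar F(x)$. Let $Z$ be the number of groups with $H_g>x$. Let $N'$ be the number of counted reads for which no lower-numbered counted read in the same group is longer than $x$. Whether read $l$ contributes to $N'$ is independent of $R_l$, so $E[Z]=qE[N']$. Also $N\le N'+mZ$. Therefore
$$E[Z]\ge\frac{qE[N]}{1+mq}\ge\frac{E[N]}{2m}\min(1,mq)\ge\frac{E[N]}{2m}(1-F(x)^m).$$
Integrating over $x\in[0,y]$ gives (a).

For (b), count only the reads begun by time $t$. Then $\sum_g\min(H_g,y)\le K(t+y)$. Apply (a), divide by $t$, let $t\to\infty$, and then let $y\to\infty$. ∎

For a lock-less protocol, let $V(s)$ be the time since the current version was published. The initial version counts as published at time $0$.

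**Lemma 2.** Let $s>2x>0$. With probability at least $1-P[\Delta_i(s)>x]-e^{-\hat\lambda x}$, flow $i$ has a delivery in $[s-x,s]$ during a sojourn that began after $s-2x$. For a lock-less protocol, moreover,
$$E[V(s)]\le 2E[\Delta_i(s)]+2/\hat\lambda. \tag{6}$$

*Proof.* The stated event occurs if $\Delta_i(s)\le x$ and the terminal moves during $(s-2x,s-x)$. On this event, the version used for the delivery was written, and hence published, after $s-2x$. Thus
$$P[V(s)>2x]\le P[\Delta_i(s)>x]+e^{-\hat\lambda x}.$$
This also holds for $2x\ge s$, because $V(s)\le s$. Integrating over $x$ gives (6). ∎

In the following proofs we may assume $\Delta<\infty$.

*Proof of the lower bound in Theorem 1(a).* Take the sojourns as groups. For each reader and each sojourn, count the reader's first read of a copy that holds that sojourn's address. Then $m=n$. Simultaneous reads from different groups use different copies, so $K=k$.

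Put $x=4\Delta+2/\hat\lambda$. On the event in Lemma 2, reader $i$ begins a counted read in $[s-2x,s]$. By Markov's inequality and $e^{-2}<1/4$, the probability of this event, averaged over $i$ and $s\le t$, is at least $1/2-o(1)$. Each counted read serves a set of times $s$ of length at most $2x$. Hence $\theta\ge n/(4x)$.

Lemma 1(b) now gives $x\ge M(n)/(8k)$, that is,
$$\Delta\ge\frac{M(n)}{32k}-\frac1{2\hat\lambda}.$$
Together with (1), this proves the bound. ∎

*Proof of the lower bound in Theorem 1(b).* Since $V(s)\le1+\int_{s-1}^sV(\tau)\,d\tau$, inequality (6) shows that the upper long-run average of $E[V(s)]$ over integers $s$ is at most
$$v=2\Delta+2/\hat\lambda+1.$$
Put $b=2e^\lambda v$ and $\beta=b+2$. By (1), $\beta\lesssim\Delta$.

Reader $i$ is idle at time $s$ if no earlier arrival of its flow has a mark extending past $s$. The number of such arrivals is Poisson with mean at most $\lambda$. The reader is therefore idle with probability at least $e^{-\lambda}$. By Markov's inequality, the event
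$$\{\text{reader } i\text{ is idle at } s\ \text{ and }\ V(s)\le b\}$$
has lower long-run average probability at least $e^{-\lambda}/2$ over integers $s$.

Whenever this event occurs at an integer $s$, count the first read that reader $i$ begins in $(s,s+1)$. Because the protocol is lock-less, such a read exists with conditional probability $1-e^{-\lambda}$. Thus $\theta\gtrsim n$. Misaddressed reads are counted here as well.

Group the counted reads by the version they use. A version published at time $\tau$ receives counted reads only from integers $s\in(\tau-1,\tau+b]$, and at most $n$ from each. We may therefore take $m=n\beta$ and $K=k$. Lemma 1(b) gives $M(n\beta)\lesssim k\beta$, and (5) gives $a(n,k)\lesssim\beta\lesssim\Delta$. ∎

### C. Slotted Protocols: Age Analysis

The matching protocols attempt one write per time slot. A slow read can obstruct many later slots, so we need to control long runs of obstructed slots. The next lemma does this by a complete convergence argument in the spirit of Hsu and Robbins [14].

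**Lemma 3.** Let $w_0,w_1,\dots$ be i.i.d. random functions from $\{1,2,\dots\}$ to $[0,5]$. Suppose their masses $\xi_j=\sum_d w_j(d)$ satisfy $E[\xi]\le1/4$ and $E[\xi^2]\le\omega$. Call $l\ge0$ *overloaded* if $\sum_{j<l}w_j(l-j)\ge1$. Then there are numbers $\varepsilon_h$ with
$$\sum_{h\ge1}\varepsilon_h\le256(5\omega^2+75\omega)$$
such that, among any $h$ consecutive indices, at least half are overloaded with probability at most $\varepsilon_h$.

*Proof.* Let $W$ be the set of $h$ indices, and put $w_j(d)=0$ for $d\le0$. Define
$$Y_j=\sum_{l\in W}w_j(l-j),\qquad S=\sum_jY_j .$$
The $Y_j$ are independent, and $0\le Y_j\le\min(\xi_j,5h)$. Since the $w_j$ are identically distributed, every function $\phi\ge0$ satisfies
$$\sum_jE[Y_j\phi(\xi_j)]\le hE[\xi\phi(\xi)].$$
It follows that
$$E[S]\le h/4,\qquad \sum_jE[Y_j^2]\le h\omega,\qquad \sum_jE[Y_j^4]\le hE[\xi\min(\xi,5h)^3].$$
A nonnegative variable satisfies $E[(Y-EY)^4]\le2E[Y^4]$. Hence
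$$E[(S-ES)^4]\le3h^2\omega^2+2hE[\xi\min(\xi,5h)^3].$$
If at least half of $W$ is overloaded, then $S\ge h/2$ and so $S-ES\ge h/4$. We may thus take
$$\varepsilon_h=256\left(3\omega^2/h^2+2E[\xi\min(\xi/h,5)^3]\right).$$
The bound on the sum follows from $\sum_h\min(\xi/h,5)^3\le\int_0^\infty\min(\xi/x,5)^3dx=37.5\,\xi$. ∎

*Proof of the upper bounds in Theorem 1.* Choose $r$ with $F(r)\ge1/2$, and choose $u\ge1$ with $\lambda E[(R-u)^+]\le1/8$. Let $T\ge2(u+1+r)$, and call $[jT,(j+1)T)$ slot $j$.

*The protocols.* At time $jT$, if a copy is available, the writer starts writing the present address to it. The version is published at $jT+u$ if the write has ended by then. Otherwise the write is abandoned. There are two variants.

- In the **gated** variant, every unpinned copy is available. Reads are started only by arrivals at idle readers during $[jT+u,jT+u+1)$, in slots with a publication. They use the version just published. All other app updates are dropped.
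- In the **lock-less** variant, every unpinned non-current copy is available, and readers behave as in Section III-A.

Let $D_j$ be the largest mark, or $0$ if there is none, among the arrivals in $[jT+u,jT+u+1)$ for the gated variant, and among all arrivals in slot $j$ for the lock-less variant. Put $m=n$ for the first variant and $m=nT$ for the second. With $\Lambda=\max(1,\lambda)$,
$$P[D_j>x]=1-e^{-\lambda m\bar F(x)}\le1-F(x)^{\Lambda m}.$$
Thus $E[D_j]\le\Lambda M(m)$ and $E[D_j^2]\le\kappa\Lambda M(m)^2$.

We require
$$kT\ge64\Lambda M(m). \tag{7}$$
For a large constant $B$, the gated variant satisfies (7) with $T=B(1+M(n)/k)$. The lock-less variant satisfies it with $T=Ba(n,k)$, because (3) and (4) give
$$M(nT)\le\sqrt{\kappa B}\,ka(n,k)=\sqrt{\kappa/B}\;kT.$$
It remains to prove that $\Delta\lesssim T$.

*Obstructed slots.* Fix a flow $i$. Call slot $l$ *obstructed* if no copy is available at $lT$, or if a read that reader $i$ began before $lT$ lasts beyond $lT+u$.

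Suppose no copy is available at $lT$. In either variant, at least $k/2$ copies are then pinned by reads begun before $(l-1)T+u+1$. Such a read, if begun in slot $l-d$, has length at least
$$\max\{T-u-1,\,(d-1)T\}\ge dT/2.$$
The reads of one slot use at most two copies. Hence at least $k/4$ slots $j<l$ satisfy $D_j\ge(l-j)T/2$.

Let $O_j(d)$ be the event that some flow $i$ arrival in slot $j$ has a mark extending beyond $(j+d)T+u$. Define
$$w_j(d)=\frac4k\,\mathbf 1\{D_j\ge dT/2\}+\mathbf 1\{O_j(d)\}.$$
These functions are i.i.d., and every obstructed slot is overloaded.

The first term has mass at most $8D_j/(kT)$. By (7), this has mean at most $1/8$ and second moment at most $\kappa$.

The second term has mean mass at most $\lambda\int_0^\infty\bar F(u+x)\,dx\le1/8$. Its mass is also at most $1+D'/T$, where $D'$ is the largest flow $i$ mark in the slot. Since $E[D'^2]\le\lambda TE[R^2]$, its second moment is at most $2+2\lambda E[R^2]$.

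Lemma 3 therefore applies with $\omega\lesssim1$.

*Deliveries.* Draw a write time for every slot. Call slot $l$ *lucky* if all of the following hold:

- its write time is at most $u$;
- the terminal does not move during $[lT,lT+u+1+r]$;
- the first flow $i$ arrival of the slot lies in $[lT+u,lT+u+1)$ and has mark at most $r$.

This event has a constant probability $\eta>0$. It is independent of the moves, arrivals, marks and write times of earlier slots, and these determine whether slot $l$ is obstructed. A slot that is lucky and unobstructed delivers a flow $i$ update generated in that slot.

Consequently, $h$ consecutive slots contain no such delivery with probability at most $\varepsilon_h+(1-\eta)^{h/2}$. Apply this to the $h$ complete slots before time $s$. If there are fewer than $h$ of them, then $\Delta_i(s)\le s<hT$. In either case,
$$P[\Delta_i(s)>(h+1)T]\le\varepsilon_h+(1-\eta)^{h/2}.$$
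Summing over $h$ gives $E[\Delta_i(s)]\lesssim T$ for every $s$. ∎

### D. RCU: Age Analysis

*Proof of Theorem 2(a).* Number the versions in order of publication. A read of version $j$ must end before version $j+k$ is published. Otherwise versions $j,\dots,j+k-1$ would all have been retired during that read, and the $k+1$ versions $j,\dots,j+k$ would occupy distinct copies.

Count reads as in the lower bound of Theorem 1(b), but now let each group be a block of $k$ consecutive versions. Then $\theta\gtrsim n$ and $m=nk\beta$. By the previous paragraph, $K=2$. Lemma 1(b) gives $M(nk\beta)\lesssim k\beta$, and (5) gives $a(n,1)\lesssim k\beta\lesssim k\Delta$. Together with (1), this proves the claim. ∎

An eager writer does worse, because it uses up all its copies early in a slow read.

*Proof of Theorem 2(b).* Let $G=n^{1/(\alpha-1)}$, and let $B\ge2$ be a large constant. For $s\ge0$, let $\mathcal E_s$ be the event that a read longer than $3BG$ begins at some time $\tau\in[s,s+G]$, and that all reads begun before $\tau$ end by $s+BG$.

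For fixed $\tau\le s+G$, the second requirement fails with probability at most
$$n\lambda E[(R-(B-1)G)^+]\lesssim(B-1)^{1-\alpha}.$$
This is below $e^{-\lambda}/2$ when $B$ is large. Each reader is idle at $\tau$ with probability at least $e^{-\lambda}$. At most one read can meet both requirements, so $P[\mathcal E_s]$ is the expected number that do. Integrating the arrival intensity over $\tau$ gives
$$P[\mathcal E_s]\ge n\lambda G\,\bar F(3BG)\,e^{-\lambda}/2\gtrsim B^{-\alpha}.$$

On $\mathcal E_s$, every copy retired before $\tau$ is released by $s+BG$, and no copy retired after $\tau$ is released by $s+3BG$. Hence no copy is released during $(s+BG,s+3BG]$.

At time $s+BG$, at most $k-1$ copies are available or being written. The eager writer uses up each one after at most one wait for a move and one exponential $(\hat\mu)$ time. The event $\mathcal E_s$ depends only on arrivals and marks. Given $\mathcal E_s$, the total of these waits and write times therefore has mean at most
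$$G(1/\hat\lambda+1/\hat\mu)\le BG/2.$$
With conditional probability at least $1/2$, nothing is published during $(s+2BG,s+3BG]$. Thus $E[V(s+3BG)]\gtrsim G$ for every $s$. Inequalities (6) and (1) complete the proof. ∎

### E. RWL: Age Analysis

*Proof of Theorem 3.* The lower bound is Theorem 1(a) with $k=1$. For the upper bound, write $M=M(n)\ge1$, and divide time into cycles that start when the lock opens. Cycle $j$ has length $L_j$. It consists of an exponential $(\hat\lambda)$ open period $X$, a wait for the readers, and an exponential $(\hat\mu)$ writing period. Let $E_j$ denote expectation given the history at the start of the cycle.

The cycle starts at most $n$ reads at its opening, and at most one read per arrival during $X$. Given $X$, its longest read therefore exceeds $x$ with probability at most $1-F(x)^{n(1+\lambda X)}$. By (2) and (3),
$$E_j[L_j^2]\lesssim M^2.$$
Each reader begins a read in the cycle with probability at least $\lambda/(\lambda+\hat\lambda)$, and all these reads end within the cycle. Apply Lemma 1(a) to the single group formed by the first read of each reader. This gives
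$$E_j[L_j]\gtrsim M.$$

Let $J$ be the number of cycles begun before time $t$. The open periods are i.i.d., so $E[J]<\infty$. Moreover,
$$\sum_{j\le J}L_j\le t+\Big(\sum_{j\le J}L_j^2\Big)^{1/2}.$$
The event $\{j\le J\}$ is known at the start of cycle $j$. Taking expectations gives $M\,E[J]\lesssim t+M\sqrt{E[J]}$, and hence
$$\limsup_{t\to\infty}E[J]/t\lesssim1/M. \tag{8}$$

Fix a flow $i$, and take $r$ with $F(r)\ge1/2$. Suppose that in a given cycle:

- the reader's opening read, if any, lasts at most $r$;
- the flow's first arrival comes between $r$ and $r+1$ after the opening and has mark at most $r$;
- $X>2r+1$.

Then the cycle delivers an update generated within it. These conditions have conditional probability at least a constant $\eta'>0$. The age $A_j$ of flow $i$ at the start of cycle $j$ therefore satisfies $A_1=0$ and
$$E_j[A_{j+1}]\le CM+(1-\eta')A_j .$$
Multiply by $\mathbf 1\{j\le J\}$, which is at least $\mathbf 1\{j+1\le J\}$, then sum over $j$ and take expectations. This yields
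$$\eta'\,E\sum_{j\le J}A_j\le CM\,E[J].$$
The rearrangement is valid because $A_j\le t$ for $j\le J$. Finally,
$$E\int_0^t\Delta_i(s)\,ds\le E\sum_{j\le J}\left(A_jL_j+L_j^2/2\right)\lesssim M^2E[J].$$
By (8), $\Delta\lesssim M$. ∎

## V. Numerical Examples

We first give a simple test for (2). Suppose there are constants $p>2$, $C$ and $x_0>0$ such that
$$\bar F(tx)\le Ct^{-p}\bar F(x)\qquad\text{for } t\ge1,\ x\ge x_0. \tag{9}$$
Let $Q(m)=\inf\{x\ge0:\bar F(x)\le1/m\}$, and put $x=\max(Q(m),x_0)$. Then
$$M_2(m)\le x^2+m\int_x^\infty2y\bar F(y)\,dy\le\Big(1+\frac{2C}{p-2}\Big)x^2 .$$
On the other hand, $M(m)\ge\max\{1,(1-e^{-1})Q(m)\}$. Hence (2) holds, and $M(m)\asymp1+Q(m)$. Every law below satisfies (9). We describe each up to the choice of time unit.

**Exponential reads.** Here $M(n)\asymp1+\ln n$ and $k_0$ is bounded. Both optimal ages are of order $1+(\ln n)/k$. The separation is therefore invisible under the exponential reads of [1] and [3].

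**Lognormal reads and the boundary.** If $\ln R$ is normal with variance $\sigma^2$, then $M(n)\asymp\exp(\sigma\sqrt{2\ln n})$, and $k_0$ is again bounded. Now take $\bar F(x)=\exp(-(\ln x)^\gamma)$ for $x\ge1$, with $\gamma>1$. Then $M(n)\asymp\exp((\ln n)^{1/\gamma})$, and
$$\ln k_0(n)=(1/\gamma+o(1))(\ln n)^{2/\gamma-1}+O(1).$$
Within this family, lock-less operation costs only a constant factor exactly when $\gamma\ge2$. The boundary $\gamma=2$ is the lognormal rate of decay.

**Pareto reads.** If $\bar F(x)\asymp x^{-\alpha}$ with $\alpha>2$, then $M(n)\asymp n^{1/\alpha}$. Solving (4) gives Table I. Its last column is the number of copies needed to reach age $O(\Delta_{\rm RWL}(n))$ as $n\to\infty$.

*Table I: Average age for Pareto read times.*

| Protocol | Average age | Copies to match RWL |
|---|---|---|
| RWL | $\Theta(n^{1/\alpha})$ | $1$ |
| Best protocol | $\Theta(1+n^{1/\alpha}/k)$ | $1$ |
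| Best lock-less protocol | $\Theta\big(1+(n^{1/\alpha}/k)^{\alpha/(\alpha-1)}\big)$ | $\Theta(n^{1/\alpha^2})$ |
| Any grace-period protocol | $\Omega(1+n^{1/(\alpha-1)}/k)$ | $\Omega(n^{1/(\alpha(\alpha-1))})$ |
| Eager RCU | $\Omega(n^{1/(\alpha-1)})$ for $k\le n^{1/(\alpha-1)}$ | more than $n^{1/(\alpha-1)}$ |

For $\alpha=3$, the RWL has age of order $n^{1/3}$, while the best lock-less protocol with fixed $k$ has age of order $n^{1/2}$. Closing this gap takes order $n^{1/9}$ copies with the best writer and reclamation rule. It takes at least order $n^{1/6}$ copies with grace periods, and more than $n^{1/2}$ with eager RCU.

The exponents do not depend on the scale of $R$. Making RCU reads ten times faster than RWL reads, as in the evaluations of [1], thus changes only the constants. For moderate $n$, however, those constants may decide the comparison.

## VI. Conclusion

With many readers and limited memory, a lock keeps information fresh by refusing reads that are certain to be misaddressed. Under the moment condition (2), this ability is worth order $M(nM(n))/M(n)$ copies. That number is bounded for exponential and lognormal reads and polynomial in $n$ for Pareto reads.

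Theorems 1 and 3 are tight up to constants, which we have not optimized. Theorem 2 gives lower bounds only. We have not shown that a grace-period writer can attain age of order $1+a(n,1)/k$ for all $k$. A writer that slows down as the oldest read in progress ages is a natural candidate.

The lower bounds also depend on reads that pin a copy until they finish and on the absence of address caches. Sequence locks and abortable reads fall outside the model. A protocol that makes outdated reads fail immediately, or diverts them to a copy it never reclaims, is covered by Theorem 1(a) but is not lock-less in our sense. It remains open how the optimal age passes between the two parts of Theorem 1 when a read may use any of the last few published versions.
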